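# The Price of Corruption in Heteroskedastic Generalized Linear Bandits: A One-Pass Algorithm and a Nearly Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** For self-concordant generalized linear bandits with observed dispersions $g_t$ and corruption budget $C$, Kim, Lee and Yun (2026) proved the regret bound $\widetilde O\big(d\sqrt{\sum_t g_t\dot\mu_{t,\star}}+d\kappa(C\vee1)+d^2\kappa g_{\max}\big)$. Here $\dot\mu_{t,\star}$ is the slope of the link at the optimal arm and $\kappa$ is the largest inverse slope. They asked whether the corruption term can be lowered to $dC$. We show that it can be lowered, but in general not that far. We give a one-pass algorithm that replaces both occurrences of $\kappa$ by an explicit slope ratio $\Gamma_\star$. For logistic and Poisson rewards, $\Gamma_\star\asymp\max_t\sqrt{\kappa\dot\mu_{t,\star}}$. The algorithm needs only an envelope for the noise, so the dispersions may be unobserved and the rewards need not follow an exponential family. We also prove that, for every self-concordant model and every nontrivial optimal value, the corruption term $d\Gamma_\star C$ is optimal up to logarithms and a polynomial in $\rho=1+R_sS$, once $d\ge25\rho^2$. Here $R_s$ is the self-concordance constant and $S$ bounds the parameter norm. In particular, the worst-case price of corruption in such logistic bandits is $d\sqrt\kappa\,C$, up to factors polylogarithmic in $T$ and $\kappa$.

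## 1 Introduction

**Generalized Linear Bandits.** In a generalized linear bandit (GLB; Filippi et al., 2010), an arm $x\in\mathbb R^d$ has mean reward $\mu(z)$, where $z=\langle x,\theta_\star\rangle$. The link $\mu$ is known, and the unknown parameter satisfies $\|\theta_\star\|_2\le S$. The usual reward law is the generalized linear model (GLM)

$$
dP_{z,g}(r)=\exp\Big(\frac{rz-m(z)}{g}\Big)\,d\nu_g(r),\qquad z\in\mathbb R,\quad \mu=m', \tag{1}
$$

whose variance is $g\dot\mu(z)$. Regret bounds often involve $\kappa=1/\min_{|z|\le S}\dot\mu(z)$. For the logistic and Poisson links, $\kappa\asymp e^S$.

**Heteroskedasticity.** The dispersion $g=g_t$ may change between rounds. The target rate is then $d\sqrt{\sum_tg_t\dot\mu_{t,\star}}$, which Kim et al. (2026) showed to be locally minimax up to logarithms. Their confidence sequence uses the exact likelihood, and they list unknown dispersion as an open problem. For linear bandits without corruption, Zhao et al. (2023) attain the corresponding rate without observing variances.

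**Adversarial Corruptions.** An adversary may also alter the observed rewards by a total amount $C$. In linear bandits this costs $\widetilde\Theta(dC)$ (Bogunovic et al., 2021; He et al., 2022). For GLBs, the best bounds we know of are $\widetilde O(d\kappa C)$ and $\Omega(dC)$ (Kim et al., 2026), which differ by a factor exponential in $S$. Kim et al. also show that their algorithm, HCW-GLB-OMD, can suffer $\Omega(\kappa C)$. A better bound therefore requires a different algorithm.

**Interaction Protocol.** In round $t\in[T]$, an adversary presents an arm set $\mathcal X_t$ and the learner picks $x_t\in\mathcal X_t$. The adversary then fixes $g_t$, and a reward $r_t=\mu(z_t)+\xi_t$ is drawn, where $z_t=\langle x_t,\theta_\star\rangle$. Having seen $r_t$, the adversary reports $\tilde r_t=r_t+c_t$. All its choices may depend on the past, subject to $\sum_t|c_t|\le C$. The learner knows $T$ and $C$. With $z_{t,\star}=\max_{x\in\mathcal X_t}\langle x,\theta_\star\rangle$, the regret is

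$$
\mathrm{Reg}(T)=\sum_{t=1}^T\big[\mu(z_{t,\star})-\mu(z_t)\big].
$$

This is the protocol of Kim et al., except that $g_t$ need not be revealed.

**Contributions.** We address the following question.

> *How much regret does one unit of corruption cause in a GLB, and can a one-pass algorithm pay only that much while keeping the optimal leading term?*

The answer is governed by the **slope ratio**

$$
\Gamma(z)=\max\Big\{\frac{\dot\mu(u)}{\dot\mu(v)}:\ \frac{z-S}{2}\le v\le u\le z\Big\}\quad(|z|\le S),\qquad \Gamma_\star=\max_{t\in[T]}\Gamma(z_{t,\star}). \tag{2}
$$

1. **A Smaller Regret Bound.** Our algorithm keeps the leading term of Kim et al. and replaces $\kappa$ by $\Gamma_\star$ (Theorem 2). It does not need to know $\Gamma_\star$. Each update takes $O(d^2)$ time and memory.
2. **A Nearly Matching Lower Bound.** For every self-concordant GLM, every optimal value $z\in(-S,S]$ and $d\ge25\rho^2$, every algorithm can be forced to suffer $\Omega(d\,\Gamma(z)C/\rho^2)$ (Theorem 3). In particular, $\widetilde O(dC)$ is unattainable for logistic bandits.
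3. **Weaker Feedback and Noise Assumptions.** The upper bound adapts to dispersions that are never observed. For rewards in $[0,1]$, it requires no information about them at all.

| Result | Leading term | Corruption term | Transient term |
|---|---|---|---|
| Ye et al. (2023) | $d\kappa\sqrt T$ | $d\kappa^2(C\vee1)$ | |
| Yu et al. (2025) | $d\kappa\sqrt{\sum_tg_t}$ | $d\kappa(C\vee1)$ | |
| Kim et al. (2026), upper bound | $d\sqrt{\sum_tg_t\dot\mu_{t,\star}}$ | $d\kappa(C\vee1)$ | $d^2\kappa g_{\max}$ |
| Kim et al. (2026), lower bounds | $d\sqrt{\sum_tg_t\dot\mu_{t,\star}}$ | $dC$ | |
| **Theorem 2, upper bound** | $d\sqrt{\sum_tg_t\dot\mu_{t,\star}}$ | $d\Gamma_\star(C\vee1)$ | $d^2\Gamma_\star g_{\max}$ |
| **Theorem 3, lower bound** | | $d\Gamma_\star C$ | |

*Table 1. The first two rows are as instantiated by Kim et al. Following their convention, the table omits logarithms and factors depending polynomially on $S,R_s,L_\mu$. Our theorems display these factors.*

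**Notation.** We write $\|x\|_H=\sqrt{x^\top Hx}$, $a_+=a\vee0$, $\dot\mu_{t,\star}=\dot\mu(z_{t,\star})$ and $g_{\max}=\max_tg_t$. The symbols $\lesssim$ and $\asymp$ hide absolute constants only. For a confidence level $\delta\in(0,1)$, let

$$
\iota=\log(16T/\delta),\qquad \rho=1+R_sS.
$$

## 2 Assumptions

**Assumption 1.** Each $\mathcal X_t$ is a nonempty compact subset of the unit ball, and $\|\theta_\star\|_2\le S$ for a known $S>0$.

**Assumption 2.** The link is twice continuously differentiable, with $\dot\mu>0$ and $|\ddot\mu|\le R_s\dot\mu$ on $\mathbb R$, and $\dot\mu\le L_\mu$ on $[-S,S]$.

Let $\mathcal F_t$ contain everything determined before $r_t$ is drawn, including $x_t$ and $g_t$.

**Assumption 3.** The noise satisfies $\mathbb E[\xi_t\mid\mathcal F_t]=0$ and $\mathbb E[\xi_t^2\mid\mathcal F_t]\le g_t\dot\mu(z_t)$. By the end of round $t$, the learner knows an $\mathcal F_t$-measurable *envelope* $B_t>0$ such that

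$$
\mathbb E\big[|\xi_t|\mathbf 1\{|\xi_t|>B_t\}\mid\mathcal F_t\big]\le B_te^{-\iota}.
$$

We write $B_{\max}=\max_tB_t$. For rewards in $[0,1]$, one can take $B_t=1$. Under the GLM (1), any known $\mathcal F_t$-measurable $\bar g_t\ge g_t$ gives the envelope

$$
B_t=(\iota+2)\big(\sqrt{L_\mu\bar g_t}+R_s\bar g_t\big) \tag{3}
$$

(Lemma 7). Taking $\bar g_t=g_t$ shows that the setting of Kim et al. is a special case.

Mean rewards involve $\mu$ only on $[-S,S]$. In the algorithm and its analysis, we **replace $\mu$ outside $[-S,S]$ by its tangent lines at $\pm S$**. After this change, $\dot\mu\le L_\mu$ everywhere and $\log\dot\mu$ is still $R_s$-Lipschitz.

## 3 Our Algorithm: ARW-GLB

The *Anchored, Residual-Weighted* algorithm uses the parameters

$$
K=2000,\qquad D=C+2L_\mu S,\qquad \gamma=\min\{1/R_s,\,2S\}.
$$

We have not optimized the constant $K$.

> **Algorithm 1: ARW-GLB**
>
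> Initialize $\theta_1=a_1=0$, $p_1=0$, $H_1=I/(4S^2)$ and $V_{\mathcal N}=V_{\mathcal W}=0$. In round $t$, do the following. Variables that are not updated keep their values.
>
> 1. Play an arm $x_t\in\mathcal X_t$ maximizing
> $$U_t(x)=\min\big\{\langle x,\theta_t\rangle+\|x\|_{H_t^{-1}},\ \ 2\langle x,a_t\rangle+S+\gamma\big\},$$
> and observe $\tilde r_t$. If $x_t=0$ or $B_t>TD$, call the round *idle* and end it.
>
> 2. Let $\hat z_t=\langle x_t,\theta_t\rangle$, $\omega_t=\|x_t\|_{H_t^{-1}}$ and $\varepsilon_t=\mu(\hat z_t)-\tilde r_t$. The round has type $\mathcal J=\mathcal N$ (*narrow*) if $\omega_t\le\gamma$, and type $\mathcal J=\mathcal W$ (*wide*) otherwise.
>
> 3. Set $A_t=K\iota\sqrt{(D+B_t)^2+V_{\mathcal J}}$, and then add $\varepsilon_t^2$ to $V_{\mathcal J}$.
>
> 4. *Newton step.* With $w_t=1/(A_t\omega_t)$ and $h_t=\dot\mu(\hat z_t)/(1+R_s\omega_t)$, set
> $$H_{t+1}=H_t+w_th_tx_tx_t^\top,\qquad \theta_{t+1}=\theta_t-w_t\varepsilon_tH_{t+1}^{-1}x_t.$$
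>
> 5. *Anchor step.* Let $b_t=\langle x_t,a_t\rangle-\gamma$. If the round is wide and $b_t>\hat z_t$, set
> $$y_t=\gamma\,\frac{\mu(b_t)-\tilde r_t}{A_t},\qquad a'=a_t-y_tx_t,\qquad p'=p_t-y_tb_t,$$
> and $(a_{t+1},p_{t+1})=\lambda_t(a',p')$, where $\lambda_t$ maximizes $\lambda p'-\lambda^2\|a'\|_2^2/2$ over $\lambda\in[0,1]$.

We also write $\mathcal N$ and $\mathcal W$ for the sets of narrow and wide rounds, and $\mathcal A\subseteq\mathcal W$ for the rounds with an anchor step. Since $H_t\succeq H_1$, we have $\omega_t\le2S$. Hence wide rounds occur only when $\gamma=1/R_s$.

### 3.1 Overview of the Algorithm

**Residual Weights.** The weight $w_t$ limits the effect of a unit of corruption on the squared estimation error to $O(1/A_t)$. The scale $A_t$ exceeds $C$ and grows with the observed residuals, which stand in for the unknown variances. Narrow and wide rounds keep separate scales, so the variance accumulated in narrow rounds does not slow learning in wide ones.

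**The Anchor.** An ellipsoid alone can make an arm look optimal while predicting its value deep in a flat part of the link. The matrix $H_t$ then barely grows, and the arm is played for too long. The second term of $U_t$ counters this. It ensures that $\langle x_t,a_t\rangle$ is at least about $(z_{t,\star}-S)/2$, the left endpoint in (2). Whenever $\hat z_t$ is far below $\langle x_t,a_t\rangle$, we charge the round to the progress of the anchor.

**Computation.** Steps 2–5 take $O(d^2)$ time by the Sherman–Morrison formula, with no projection. Evaluating $U_t$ takes $O(d^2)$ time per arm.

### 3.2 An Anchored Confidence Sequence

**Theorem 1.** *Under Assumptions 1–3, with probability at least $1-\delta$, for all $t\in[T+1]$,*

$$
\|\theta_t-\theta_\star\|_{H_t}\le1\qquad\text{and}\qquad\|2a_t-\theta_\star\|_2\le S+\gamma .
$$

*Consequently, $\langle x,\theta_\star\rangle\le U_t(x)$ for every $x$ in the unit ball.*

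### 3.3 Proof Sketch of Theorem 1

The full proof, in Appendix A, is an induction with three steps.

**Step (i): Normalized noise.** The definition of $A_t$ keeps $\sum_t\varepsilon_t^2/A_t^2$ small. A martingale inequality in terms of realized squares then bounds the weighted noise without reference to its variance.

**Step (ii): The ellipsoid.** The squared error of $\theta_t$ has a negative drift, which absorbs the part of the residuals caused by prediction error.

**Step (iii): The ball.** Monotonicity of $\mu$ keeps the inequality $\langle a_t,\theta_\star\rangle\ge p_t$ approximately valid, and rescaling by $\lambda_t$ enforces $p_t\ge\|a_t\|_2^2$. Thus $a_t$ lies approximately in the ball with diameter $[0,\theta_\star]$.

### 3.4 Technical Novelties and Their Origins

Weighting by inverse uncertainty is due to He et al. (2022), and its Hessian form to Kim et al. (2026). Zhao et al. (2023) combine such weights with squared residuals in a multi-layer algorithm. Step 4 is an online Newton step (Hazan et al., 2007) with a scale in the style of AdaGrad (Duchi et al., 2011). Related one-pass analyses appear in Zhang et al. (2025), Wang et al. (2025) and Tani and Futami (2026).

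Tracking the minimum-norm point of one aggregated halfspace is the idea of Haugazeau (1968) and of the ROMMA classifier (Li and Long, 2002). Measuring progress by a dual objective follows Shalev-Shwartz and Singer (2007).

Our additions are a version of this halfspace update that tolerates noise and corruption, its use as a cap on the optimistic index, and the separate residual scales.

## 4 Regret Upper Bound

**Theorem 2.** *Let $\bar d=d+\rho^2$. Under Assumptions 1–3, with probability at least $1-\delta$, ARW-GLB satisfies*

$$
\mathrm{Reg}(T)\lesssim\iota^2d\sqrt{\sum_{t=1}^Tg_t\dot\mu_{t,\star}}\;+\;\iota^3\rho\,\Gamma_\star\,\bar d\,\big(C+L_\mu S+B_{\max}\big)\;+\;\iota^4\rho\,\Gamma_\star\,\bar d^{\,2}R_sg_{\max}.
$$

In the setting of Kim et al., (3) gives $B_{\max}\lesssim\iota\,(L_\mu+(1+R_s)g_{\max})$. With their convention on $S,R_s,L_\mu$, the bound becomes

$$
\widetilde O\Big(d\sqrt{\textstyle\sum_tg_t\dot\mu_{t,\star}}+d\,\Gamma_\star(C\vee1)+d^2\,\Gamma_\star\,g_{\max}\Big).
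$$

The corresponding factor in their proof is $L_\mu\kappa$. The next proposition, proved in Appendix D, compares the two.

**Proposition 1.** *For $|z|\le S$, we have $1\le\Gamma(z)\le L_\mu\kappa$. Moreover:*

- *If $\mu$ is concave on $[-S,S]$, then $\Gamma(z)=1$.*
- *For the Poisson link, $\Gamma(z)=e^{(S+z)/2}=\sqrt{\kappa\dot\mu(z)}$.*
- *For the logistic link, $\frac14e^{(S-|z|)/2}\le\Gamma(z)\le e^{(S-|z|)/2}$, so $\Gamma(z)\asymp\sqrt{\kappa\dot\mu(z)}$.*

For logistic and Poisson rewards, the factor $L_\mu\kappa$ is thus reduced to at most the order of its square root. The gain is larger when the link is flat at the optimum. For example, if every optimal success probability is $O(1/\kappa)$, then $\Gamma_\star=O(1)$.

The leading term of Theorem 2 has no factor of $S$, $R_s$ or $L_\mu$, and a loose envelope affects only the second term. On the other hand, ARW-GLB uses the horizon $T$, and its powers of the logarithm are higher than those of Kim et al.

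**Proof Sketch of Theorem 2.** In a narrow round, the slope varies by a constant factor over the confidence interval. A potential argument bounds the total narrow regret by $\widetilde O(d)$ times the largest narrow scale, which gives the leading term.

In a wide round, the regret is at most $8\rho\Gamma_\star\psi_t$ for a progress measure $\psi_t$ that combines the Newton and anchor steps. The sum of the $\psi_t$ is at most $\widetilde O(\bar d)$ times the largest wide scale. The variance in a wide round is at most $R_sg_{\max}\psi_t$, so that scale is in turn controlled by $\sum_t\psi_t$. Solving this inequality gives the other two terms. Appendix B has the details.

## 5 Regret Lower Bound

**Theorem 3.** *Fix a GLM (1) satisfying Assumption 2, a sequence of valid dispersions, $d\ge2$, $C>0$ and $z\in(-S,S]$. Suppose that*

$$
N:=\frac{d\,\Gamma(z)}{11\rho^2}\exp\Big(-\frac{\rho^2}{d-1}\Big)\ge2 .
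$$

*Then there are a finite arm set $\mathcal X$ in the unit ball and a number $\Delta>0$, with $\Delta$ depending only on $(\mu,S,z)$, such that the following holds. For every algorithm, even one that knows $C$, $z$ and the dispersions, there are a parameter with $\|\theta_\star\|_2\le S$ and $\max_{x\in\mathcal X}\langle x,\theta_\star\rangle=z$, and an adversary with budget $C$ and $\mathcal X_t\equiv\mathcal X$, for which*

$$
\mathbb E\,\mathrm{Reg}(T)\ge\min\Big\{\frac{T\Delta}{4},\ \frac{NC}{16}\Big\}.
$$

*If $d\ge25\rho^2$, then $N\ge2$ holds automatically, and for $T\ge NC/(4\Delta)$,*

$$
\mathbb E\,\mathrm{Reg}(T)\ge\frac{d\,\Gamma(z)\,C}{192\rho^2}.
$$

**Tightness.** For $d\ge25\rho^2$ and optimal value $z$, Theorems 2 and 3 place the best coefficient of $C$ between $d\Gamma(z)/\rho^2$ and $\iota^3\rho\,d\Gamma(z)$, up to absolute constants. For logistic and Poisson rewards, $\rho\asymp1+\log\kappa$, so the remaining gap is polylogarithmic.

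**Why $dC$ Is Unattainable.** Take Bernoulli logistic rewards with $z=0$, $S\ge6$, $d=\lceil25\rho^2\rceil$ and $C=\kappa^2$. In the construction, $\Delta=\mu(0)-\mu(v)$ with $-v\ge\log\Gamma(0)\ge\log3$, so $\Delta\ge1/4$. Theorem 3 then forces regret $\Omega(\kappa^{5/2})$ at a horizon $T\asymp\kappa^{5/2}$. At that horizon, $d\sqrt T+d^2\kappa+dC$ is only $\kappa^2\,\mathrm{polylog}(\kappa)$, even after multiplication by any fixed polynomial in $S$ and $\log T$.

**Proof Sketch of Theorem 3.** One coordinate shifts all arms to the level $v$ attaining the maximum in (2). The other coordinates hide a direction that lifts one arm to $z$. The norm bounds allow this because $v\ge(z-S)/2$. The adversary makes every reward look like a reward at level $v$. This is cheap, since most arms are close to $v$ and the link is relatively flat there.

Similar geometry appears in Dong et al. (2019). The ratio $\dot\mu(0)/\dot\mu(-S/2)$ appears in the eluder-dimension lower bound of Bakhtiari et al. (2025, Theorem 2). We take the reward coupling and the stopping rule from Kim et al. (2026, Theorem 4). The proof is in Appendix C.

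## 6 Conclusion

When $d\ge25\rho^2$, the slope ratio $\Gamma$ determines the price of corruption in self-concordant GLBs, up to logarithms and a factor $\rho^3$. A one-pass algorithm attains this price without observing the dispersions. We have not determined the exact power of $\rho$ or the price in lower dimensions, and we prove no lower bound for the transient term.

## A Proof of Theorem 1: Anchored Confidence Sequence

In Appendices A and B, sums over rounds omit idle rounds. Define

$$
u_t=\hat z_t-z_t,\qquad \Delta_t=\mu(\hat z_t)-\mu(z_t),\qquad E_n=\sum_{t\le n}w_t\Delta_tu_t,
$$

$$
X_t=\|\theta_t-\theta_\star\|_{H_t}^2,\qquad Q_t=p_t-\langle a_t,\theta_\star\rangle .
$$

Then $\varepsilon_t=\Delta_t-\xi_t-c_t$ and $0\le\Delta_t^2\le L_\mu\Delta_tu_t$. In particular, $E_n\ge0$.

Let $\mathrm{clip}$ denote projection onto $[-1,1]$. The following coefficients, set to zero on idle rounds, are $\mathcal F_t$-measurable:

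$$
\phi_t^{(1)}=\mathrm{clip}\Big(\frac{u_t}{\omega_t}\Big),\qquad
\phi_t^{(2)}=\mathrm{clip}\Big(\frac{b_t-z_t}{4S}\Big)\mathbf 1\{t\in\mathcal A\},\qquad
\phi_t^{(3)}=\mathbf 1\{t\in\mathcal A\}.
$$

Put $M_n^{(j)}=\sum_{t\le n}\phi_t^{(j)}(\xi_t+c_t)/A_t$. We work on the event $\mathcal E$ of Lemma 1 below and prove by induction that

$$
X_t\le1\quad\text{and}\quad Q_t\le S\gamma/2\qquad\text{for all }t\in[T+1]. \tag{4}
$$

By Lemma 2(a), this implies Theorem 1.

Initially $X_1\le1/4$ and $Q_1=0$. Suppose that (4) holds for all $t\le n$. For non-idle $t\le n$, Cauchy–Schwarz and Lemma 2(a) give

$$
|u_t|\le\omega_t\le2S,\qquad|b_t-z_t|\le4S. \tag{5}
$$

Thus no clipping occurs up to round $n$.

**Step (i): Normalized noise.** By (5) and Lemma 1(a),

$$
|\varepsilon_t|\le2L_\mu S+B_t+C=D+B_t\le(T+1)D.
$$

Let $V_t$ be the value of $V_{\mathcal J}$ used to define $A_t$. Then $A_t^2\ge\frac12K^2\iota^2(D^2+V_t+\varepsilon_t^2)$. Also,

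$$
\frac{\varepsilon_t^2}{D^2+V_t+\varepsilon_t^2}\le\log\frac{D^2+V_t+\varepsilon_t^2}{D^2+V_t}.
$$

The right side telescopes within each type, to at most $\log(1+T(T+1)^2)\le3\iota$. Adding the two types gives

$$
\sum_{t\le n}\frac{\varepsilon_t^2}{A_t^2}\le\frac{12}{K^2\iota}. \tag{6}
$$

Since $A_t\ge K\iota D$,

$$
\sum_{t\le n}\frac{|c_t|}{A_t}\le\frac1{K\iota},\qquad
\sum_{t\le n}\frac{\Delta_t^2}{A_t^2}\le\sum_{t\le n}\frac{L_\mu\omega_t}{A_t}\,w_t\Delta_tu_t\le\frac{E_n}{K\iota}.
$$

The inequality $\xi_t^2\le3(\varepsilon_t^2+c_t^2+\Delta_t^2)$ now yields $\iota\sum_{t\le n}\xi_t^2/A_t^2\le39/K^2+3E_n/K$. By Lemma 1(b) and $K=2000$, for $j=1,2,3$,

$$
|M_n^{(j)}|\le\frac1{32}+\frac{1248}{K^2}+\frac{96E_n}{K}+\frac1K\le\frac1{30}+\frac{E_n}{20}. \tag{7}
$$

**Step (ii): The ellipsoid.** Expanding the Newton step gives

$$
X_{t+1}=X_t+w_th_tu_t^2-2w_t\varepsilon_tu_t+w_t^2\varepsilon_t^2\|x_t\|_{H_{t+1}^{-1}}^2 .
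$$

By (5) and Lemma 6(b), $h_tu_t^2\le\Delta_tu_t$. Moreover, $w_t\|x_t\|_{H_{t+1}^{-1}}\le w_t\omega_t=1/A_t$. Hence

$$
X_{t+1}\le X_t-w_t\Delta_tu_t+2\phi_t^{(1)}\frac{\xi_t+c_t}{A_t}+\frac{\varepsilon_t^2}{A_t^2}.
$$

Summing and using (6) and (7),

$$
X_{n+1}+E_n\le\frac14+\frac1{15}+\frac{E_n}{10}+\frac{12}{K^2}\le\frac13+\frac{E_n}{10}.
$$

Therefore $X_{n+1}\le1$. Combining the last display with (7) also gives

$$
E_n\le\frac12,\qquad|M_n^{(j)}|\le\frac1{16}\quad(j=1,2,3). \tag{8}
$$

The same argument gives (8) at every earlier index.

**Step (iii): The ball.** For $t\in\mathcal A$, the update gives $Q_{t+1}=\lambda_t\big(Q_t-y_t(b_t-z_t)\big)$. Since $(\mu(b_t)-\mu(z_t))(b_t-z_t)\ge0$,

$$
-y_t(b_t-z_t)\le\frac{\gamma(b_t-z_t)(\xi_t+c_t)}{A_t}=4S\gamma\big(M_t^{(2)}-M_{t-1}^{(2)}\big).
$$

Outside $\mathcal A$, neither $Q_t$ nor $M^{(2)}_t$ changes. As $\lambda_t\in[0,1]$, every $t\le n$ satisfies

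$$
Q_{t+1}\le\Big(Q_t+4S\gamma\big(M_t^{(2)}-M_{t-1}^{(2)}\big)\Big)_+ .
$$

Unrolling from $Q_1=0$ and applying (8),

$$
Q_{n+1}\le4S\gamma\max_{0\le i\le n}\big(M_n^{(2)}-M_i^{(2)}\big)\le S\gamma/2 .
$$

This completes the induction. In particular, (4)–(8) hold on $\mathcal E$ over the whole horizon. ∎

### A.1 Supporting Lemmas

**Lemma 1.** *There is an event $\mathcal E$ of probability at least $1-\delta$ on which the following hold.*

*(a) $|\xi_t|\le B_t$ for all $t\in[T]$.*

*(b) For all $n\in[T]$ and $j\in\{1,2,3\}$,*

$$
\Big|\sum_{t\le n}\frac{\phi_t^{(j)}\xi_t}{A_t}\Big|\le\frac1{32}+32\iota\sum_{t\le n}\frac{\xi_t^2}{A_t^2}.
$$

*(c) For all $i\in[T]$ and $\mathcal J\in\{\mathcal N,\mathcal W\}$,*

$$
\sum_{t\in\mathcal J}\xi_t^2\,\mathbf 1\{|\xi_t|\le iD\}\le2\sum_{t\in\mathcal J}g_t\dot\mu(z_t)+\iota(iD)^2 .
$$

*Proof.* Assumption 3 implies $\mathbb P(|\xi_t|>B_t\mid\mathcal F_t)\le e^{-\iota}$. So (a) fails with probability at most $Te^{-\iota}$.

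For (b), fix $j$ and a sign. Let $Y_t=\pm32\iota\,\phi_t^{(j)}\xi_t/A_t$, with $Y_t=0$ on idle rounds, and let $I_t=\mathbf 1\{|\xi_t|\le B_t\}$. When $I_t=1$, we have $|Y_t|\le32/K\le1/2$, and hence $e^{Y_t-Y_t^2}\le1+Y_t$. Because $Y_t$ is conditionally centered,

$$
\mathbb E\big[e^{Y_t-Y_t^2}I_t\mid\mathcal F_t\big]\le1+\mathbb E\big[|Y_t|(1-I_t)\mid\mathcal F_t\big]\le1+e^{-\iota}.
$$

Thus $(1+e^{-\iota})^{-n}\prod_{t\le n}e^{Y_t-Y_t^2}I_t$ is a nonnegative supermartingale. Since $(1+e^{-\iota})^T\le2$, Ville's inequality shows that the product stays below $e^\iota$ for all $n\le T$, except with probability $2e^{-\iota}$. Under (a), this means $\sum_{t\le n}Y_t\le\iota+\sum_{t\le n}Y_t^2$. Dividing by $32\iota$ gives (b). There are six choices of $j$ and sign.

For (c), let $Y_t=\xi_t^2\mathbf 1\{t\in\mathcal J,\,|\xi_t|\le iD\}/(iD)^2\in[0,1]$. Since $e^{Y_t}\le1+2Y_t$, the variable $\exp\big(\sum_t(Y_t-2\mathbb E[Y_t\mid\mathcal F_t])\big)$ has mean at most one. The type of round $t$ is $\mathcal F_t$-measurable. Markov's inequality and the variance bound therefore give (c) for a fixed pair $(i,\mathcal J)$, except with probability $e^{-\iota}$.

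The total failure probability is at most $(T+12+2T)e^{-\iota}\le\delta$. ∎

**Lemma 2.** *Let $P_t=p_t-\|a_t\|_2^2/2$.*

*(a) If $Q_t\le S\gamma/2$, then $\|2a_t-\theta_\star\|_2\le S+\gamma$ and $P_t\le S(S+\gamma)/2$. If also $t$ is a non-idle round, then $|b_t-z_t|\le4S$.*

*(b) For $t\in\mathcal A$, $P_{t+1}\ge P_t+\gamma y_t-y_t^2/2$.*

*Proof.* We first check that $\|a_t\|_2^2\le p_t$ for all $t$. This holds initially and after any anchor step with $\lambda_t=0$. If $\lambda_t>0$, optimality gives $p'-\lambda_t\|a'\|_2^2\ge0$, and multiplying by $\lambda_t$ proves the claim.

(a) It follows that

$$
\|2a_t-\theta_\star\|_2^2\le4Q_t+S^2\le(S+\gamma)^2 .
$$

Writing $a_t-\theta_\star=\frac12(2a_t-\theta_\star)-\frac12\theta_\star$ gives $\|a_t-\theta_\star\|_2\le S+\gamma/2$. Hence $|b_t-z_t|\le S+3\gamma/2\le4S$. Finally,

$$
P_t=Q_t+\langle a_t,\theta_\star\rangle-\|a_t\|_2^2/2\le Q_t+S^2/2.
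$$

(b) Comparing $\lambda_t$ with $\lambda=1$,

$$
P_{t+1}\ge p'-\tfrac12\|a'\|_2^2=P_t+y_t\big(\langle x_t,a_t\rangle-b_t\big)-\tfrac12y_t^2\|x_t\|_2^2 .
$$

Now use $\langle x_t,a_t\rangle-b_t=\gamma$ and $\|x_t\|_2\le1$. ∎

## B Proof of Theorem 2: Regret Upper Bound

We work on $\mathcal E$. If $B_{\max}>TD$, then $\mathrm{Reg}(T)\le2L_\mu ST\le B_{\max}$ and the theorem holds. So assume $B_{\max}\le TD$, and put $\bar D=D+B_{\max}$.

Theorem 1 and the choice of $x_t$ give

$$
z_{t,\star}\le U_t(x_t). \tag{9}
$$

An idle round now has $x_t=0$. There $z_{t,\star}\le U_t(0)=0=z_t$, so it incurs no regret.

From (8) and $\omega_t\le2S$, we also have

$$
\sum_t\frac{\Delta_tu_t}{A_t}\le2SE_T\le S. \tag{10}
$$

For $\mathcal J\in\{\mathcal N,\mathcal W\}$, let $\mathrm{Reg}_{\mathcal J}$ be the regret incurred on $\mathcal J$. Let $\bar A_{\mathcal J}=\max_{t\in\mathcal J}A_t$, which we take to be zero if $\mathcal J$ is empty. We use Lemmas 3–5, proved below, and the fact that $x\le a\sqrt x+b$ implies $x\le a^2+2b$.

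**Narrow rounds.** Let $q_t=h_t\omega_t/A_t$. In a narrow round $R_s\omega_t\le1$, so (5), (9) and Lemma 6(b) give

$$
\mu(z_{t,\star})-\mu(z_t)\le\mu(\hat z_t+\omega_t)-\mu(\hat z_t-\omega_t)\le4\omega_t\dot\mu(\hat z_t)\le8A_tq_t .
$$

By Lemma 3, $\mathrm{Reg}_{\mathcal N}\le32d\iota\bar A_{\mathcal N}$. As in Abeille et al. (2021), Lemma 6(a) lets us pass from played arms to optimal arms:

$$
\sum_{t\in\mathcal N}g_t\dot\mu(z_t)\le\sum_tg_t\dot\mu_{t,\star}+R_sg_{\max}\mathrm{Reg}_{\mathcal N}.
$$

Inserting this into Lemma 4 and solving for $\mathrm{Reg}_{\mathcal N}$ yields

$$
\mathrm{Reg}_{\mathcal N}\lesssim\iota^2d\sqrt{\sum_tg_t\dot\mu_{t,\star}}+\iota^3d\bar D+\iota^4d^2R_sg_{\max}. \tag{11}
$$

**Wide rounds.** Suppose that $\mathcal W\ne\emptyset$, so that $\gamma=1/R_s$. For $t\in\mathcal W$, define

$$
f_t=\big(\mu(b_t)-\mu(\hat z_t)\big)_+,\qquad\psi_t=\gamma\dot\mu(\hat z_t)+|\Delta_t|+f_t,\qquad\Psi=\sum_{t\in\mathcal W}\psi_t .
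$$

Let $s_t=b_t\vee\hat z_t$ and $v_t=s_t+3\gamma/2$. We split the regret of round $t$ at the levels $s_t$ and $v_t$.

First, $\mu(s_t)-\mu(z_t)=f_t+\Delta_t\le\psi_t$.

Second, Lemma 6(a) gives $\gamma\dot\mu(s_t)\le\gamma\dot\mu(\hat z_t)+f_t\le\psi_t$. On $[s_t,v_t]$ we therefore have $\dot\mu\le e^{3/2}\psi_t/\gamma\le4.5R_s\psi_t$. This gives $\mu(v_t)-\mu(s_t)\le7\psi_t$.

Third, (9) gives

$$
z_{t,\star}\le2\langle x_t,a_t\rangle+S+\gamma=2b_t+S+3\gamma\le2v_t+S.
$$

If $v_t<z_{t,\star}$, then $v_t\in[(z_{t,\star}-S)/2,\,z_{t,\star}]$, an interval of length at most $S$. By (2),

$$
\mu(z_{t,\star})-\mu(v_t)\le S\,\Gamma_\star\dot\mu(v_t)\le4.5R_sS\,\Gamma_\star\psi_t .
$$

If $v_t\ge z_{t,\star}$, the left side is nonpositive and the bound still holds. Adding the three parts and using $\Gamma_\star\ge1$,

$$
\mathrm{Reg}_{\mathcal W}\le8\rho\,\Gamma_\star\Psi. \tag{12}
$$

It remains to bound $\Psi$. Lemma 6(a) gives $\dot\mu(z_t)\le\dot\mu(\hat z_t)+R_s|\Delta_t|\le R_s\psi_t$. By Lemmas 5 and 4,

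$$
\Psi\le56\,\iota\bar d\,\bar A_{\mathcal W}\lesssim\iota^2\bar d\sqrt{R_sg_{\max}\Psi}+\iota^3\bar d\bar D .
$$

Thus $\Psi\lesssim\iota^3\bar d\bar D+\iota^4\bar d^{\,2}R_sg_{\max}$. Together with (11) and (12), this proves Theorem 2. ∎

### B.1 Hessian Potential

The next argument adapts the Hessian Potential Lemma of Kim et al. (2026).

**Lemma 3.** $\sum_tq_t\le4d\iota$.

*Proof.* Let $\Lambda_t$ be the largest eigenvalue of $H_t$. In a non-idle round, $\omega_t\ge\|x_t\|_2/\sqrt{\Lambda_t}$ and $h_t/A_t\le1/(2S)$. Hence

$$
\Lambda_{t+1}\le\Lambda_t+\frac{h_t\|x_t\|_2^2}{A_t\omega_t}\le\Lambda_t+\frac{\sqrt{\Lambda_t}}{2S}.
$$

It follows that $\sqrt{\Lambda_{t+1}}\le\sqrt{\Lambda_t}+1/(4S)$, and so $\Lambda_{T+1}\le(1+T)^2\Lambda_1$.

The matrix determinant lemma gives $\det H_{t+1}=(1+q_t)\det H_t$. Since $q_t\le1$,

$$
\sum_tq_t\le2\sum_t\log(1+q_t)=2\log\frac{\det H_{T+1}}{\det H_1}\le4d\log(1+T)\le4d\iota .\qquad∎
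$$

### B.2 Size of the Residual Scales

**Lemma 4.** *On $\mathcal E$, if $B_{\max}\le TD$, then for $\mathcal J\in\{\mathcal N,\mathcal W\}$,*

$$
\bar A_{\mathcal J}\lesssim\iota\sqrt{\sum_{t\in\mathcal J}g_t\dot\mu(z_t)}+\iota^2\bar D .
$$

*Proof.* The definition of $A_t$ and the triangle inequality in $\ell_2$ give

$$
\bar A_{\mathcal J}\le K\iota\Big(\bar D+C+\sqrt{\textstyle\sum_{t\in\mathcal J}\xi_t^2}+\sqrt{\textstyle\sum_{t\in\mathcal J}\Delta_t^2}\Big).
$$

Lemma 1(a) and Lemma 1(c) with $i=\lceil B_{\max}/D\rceil$ show that

$$
\sum_{t\in\mathcal J}\xi_t^2\le2\sum_{t\in\mathcal J}g_t\dot\mu(z_t)+\iota\bar D^2.
$$

By (10), $\sum_{t\in\mathcal J}\Delta_t^2\le L_\mu S\bar A_{\mathcal J}$. Finally,

$$
K\iota\sqrt{L_\mu S\bar A_{\mathcal J}}\le\tfrac12\bar A_{\mathcal J}+\tfrac12K^2\iota^2L_\mu S.
$$

Rearranging proves the lemma. ∎

### B.3 Total Progress in Wide Rounds

**Lemma 5.** *On $\mathcal E$, $\sum_{t\in\mathcal W}\psi_t/A_t\le56d\iota+4\rho^2$.*

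*Proof.* We may assume that $\mathcal W\ne\emptyset$, so $\gamma=1/R_s$. We bound the three parts of $\psi_t$ in turn.

In a wide round, $\omega_t/(1+R_s\omega_t)\ge\gamma/2$. By Lemma 3,

$$
\sum_{t\in\mathcal W}\frac{\gamma\dot\mu(\hat z_t)}{A_t}\le2\sum_tq_t\le8d\iota. \tag{13}
$$

If $|u_t|\le\gamma$, then $|\Delta_t|\le2\gamma\dot\mu(\hat z_t)$ by Lemma 6(b). Otherwise $|\Delta_t|\le\Delta_tu_t/\gamma$. So (10) and (13) give

$$
\sum_{t\in\mathcal W}\frac{|\Delta_t|}{A_t}\le16d\iota+\rho. \tag{14}
$$

We have $f_t=0$ on $\mathcal W\setminus\mathcal A$, and $y_t=\gamma(f_t+\varepsilon_t)/A_t$ on $\mathcal A$. Sum Lemma 2(b) over $\mathcal A$, starting from $P_1=0$, and apply Lemma 2(a) at time $T+1$. After dividing by $\gamma^2$,

$$
\sum_{t\in\mathcal A}\Big[\frac{f_t+\Delta_t-\xi_t-c_t}{A_t}-\frac{f_t^2+\varepsilon_t^2}{A_t^2}\Big]\le\frac{S(S+\gamma)}{2\gamma^2}=\frac{\rho^2-\rho}{2}.
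$$

By (5), $f_t\le6L_\mu S\le A_t/2$, so $f_t^2/A_t^2\le f_t/(2A_t)$. Using (6), and (8) with $j=3$,

$$
\sum_{t\in\mathcal W}\frac{f_t}{A_t}\le\rho^2-\rho+\frac18+\frac{24}{K^2}+2\sum_{t\in\mathcal W}\frac{|\Delta_t|}{A_t}\le\rho^2+2(16d\iota+\rho). \tag{15}
$$

Adding (13)–(15) gives $56d\iota+3\rho+\rho^2\le56d\iota+4\rho^2$. ∎

## C Proof of Theorem 3: Corruption-Dependent Lower Bound

**Construction.** Choose $(v,u)$ attaining the maximum in (2) with $v<z$. If $\Gamma(z)>1$, every maximizer has this property. If $\Gamma(z)=1$, take $u=v=(z-S)/2$. Define

$$
s=z-v,\qquad\Delta=\mu(z)-\mu(v),\qquad\varrho=1+R_ss,\qquad\ell=|v|+s .
$$

Then $\ell=\max\{z,\,z-2v\}\le S$, and so $\varrho\le\rho$. Applying Lemma 6(b) on both sides of $u$,

$$
\Delta\ge\dot\mu(u)\Big(\frac{u-v}{1+R_s(u-v)}+\frac{z-u}{1+R_s(z-u)}\Big)\ge\frac{s\,\Gamma(z)\dot\mu(v)}{\varrho}. \tag{16}
$$

Let $k=\min\{\lceil\varrho^2\rceil,\,d-1\}$ and $J=\lfloor(d-1)/k\rfloor\ge1$. These satisfy

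$$
k\le2\varrho^2,\qquad 2J\ge J+1\ge\frac dk,\qquad\frac{R_s^2s^2}{k}\le1+\frac{\rho^2}{d-1}. \tag{17}
$$

Select $J$ disjoint blocks of size $k$ among the first $d-1$ coordinates. Let $\mathcal Z$ be the set of vectors with entries $\pm1/\sqrt k$ on one block and zeros elsewhere. With $\mathbf e_d$ the last basis vector, define for $\zeta\in\mathcal Z$

$$
x_\zeta=\frac{\sqrt{|v|}\,\mathbf e_d+\sqrt s\,\zeta}{\sqrt\ell},\qquad
\theta_\zeta=\sqrt\ell\,\Big(\mathrm{sign}(v)\sqrt{|v|}\,\mathbf e_d+\sqrt s\,\zeta\Big).
$$

Then $\|x_\zeta\|_2=1$, $\|\theta_\zeta\|_2=\ell\le S$ and $\langle x_{\zeta'},\theta_\zeta\rangle=v+s\langle\zeta',\zeta\rangle\in[-S,S]$. On the arm set $\mathcal X=\{x_\zeta:\zeta\in\mathcal Z\}$, every $\theta_\zeta$ has optimal value $v+s=z$.

Draw $\zeta$ uniformly from $\mathcal Z$ and set $\theta_\star=\theta_\zeta$.

**Average Cost of Hiding an Arm.** Fix an arm $x=x_{\zeta'}$. With probability $1-1/J$, the vectors $\zeta$ and $\zeta'$ occupy different blocks, and then $\langle x,\theta_\star\rangle=v$. Conditionally on sharing a block, $Z=\langle\zeta',\zeta\rangle$ is an average of $k$ independent uniform signs. It satisfies

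$$
\mathbb EZ^2=1/k,\qquad\mathbb Ee^{2R_ss|Z|}\le2e^{2R_s^2s^2/k}.
$$

By Lemma 6(b), Cauchy–Schwarz, (16) and (17),

$$
\mathbb E\big|\mu(\langle x,\theta_\star\rangle)-\mu(v)\big|
\le\frac{s\dot\mu(v)}{J}\sqrt{\frac2k}\,e^{R_s^2s^2/k}
\le\frac{4\varrho^2\Delta}{d\,\Gamma(z)}\,e^{1+\rho^2/(d-1)}
\le\frac\Delta N . \tag{18}
$$

The last step uses $4e\le11$.

**Coupling the Rewards.** The family (1) has monotone likelihood ratios, so $P_{z_t,g_t}$ and $P_{v,g_t}$ are stochastically ordered. Under their quantile coupling $(r_t,r_t')$, the difference $r_t-r_t'$ has a constant sign. Its expected absolute value is therefore $|\mu(z_t)-\mu(v)|$. After seeing $r_t$, the adversary can draw $r_t'$ from its conditional law under this coupling.

Consider first an ideal interaction in which $r_t'$ is always reported. Given $\zeta$ and the past, each report has law $P_{v,g_t}$. The played arms are thus independent of $\zeta$, and (18) gives, in every round,

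$$
\mathbb E|r_t-r_t'|=\mathbb E|\mu(z_t)-\mu(v)|\le\Delta/N. \tag{19}
$$

**Enforcing the Budget.** The actual adversary reports $r_t'$ until doing so would exceed the budget $C$. From that round on, it reports true rewards. Run the actual and ideal interactions with the same randomness.

Let $n=\min\{T,\lceil NC/(4\Delta)\rceil\}$. Let $G$ be the event that $\sum_{t<n}|r_t-r_t'|\le C$ in the ideal interaction. By (19), this sum has mean at most $(n-1)\Delta/N\le C/4$. Markov's inequality gives $\mathbb P(G)\ge3/4$.

**Regret.** On $G$, both interactions produce the same first $n-1$ reports, and hence the same first $n$ arms. Regret is nonnegative in every round. With $z_t$ taken from the ideal interaction, it follows that

$$
\mathrm{Reg}(T)\ge n\Delta\,\mathbf 1_G-\sum_{t\le n}|\mu(z_t)-\mu(v)| .
$$

Taking expectations and using (19) and $N\ge2$,

$$
\mathbb E\,\mathrm{Reg}(T)\ge\frac{3n\Delta}{4}-\frac{n\Delta}{N}\ge\frac{n\Delta}4\ge\min\Big\{\frac{T\Delta}4,\frac{NC}{16}\Big\}.
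$$

Some fixed $\zeta$ attains at least this average.

Finally, if $d\ge25\rho^2$, then $\rho^2/(d-1)\le1/24$. Since $11e^{1/24}\le12$, we get $N\ge d\,\Gamma(z)/(12\rho^2)\ge2$, which proves the last assertion. ∎

## D Technical Lemmas

The first lemma collects standard consequences of self-concordance (see, e.g., Abeille et al., 2021). It holds for both the original and the extended link.

**Lemma 6.** *Let $u,v\in\mathbb R$ and $s=|u-v|$.*

*(a) $e^{-R_ss}\dot\mu(v)\le\dot\mu(u)\le e^{R_ss}\dot\mu(v)$, and $|\dot\mu(u)-\dot\mu(v)|\le R_s|\mu(u)-\mu(v)|$.*

*(b) $\dfrac{s\dot\mu(v)}{1+R_ss}\le|\mu(u)-\mu(v)|\le se^{R_ss}\dot\mu(v)$. If $R_ss\le1$, then also $|\mu(u)-\mu(v)|\le2s\dot\mu(v)$.*

*Proof.* The slope $\dot\mu$ is continuous and piecewise continuously differentiable, with $|\ddot\mu|\le R_s\dot\mu$ except possibly at $\pm S$. Integrating $\ddot\mu/\dot\mu$ and $\ddot\mu$ gives (a).

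For (b), the case $R_ss=0$ is immediate. Otherwise let $x=R_ss$. Integrating the first part of (a) places $|\mu(u)-\mu(v)|/(s\dot\mu(v))$ between $(1-e^{-x})/x$ and $(e^x-1)/x$. The former is at least $1/(1+x)$. The latter is at most $e^x$, and at most $2$ when $x\le1$. ∎

**Lemma 7.** *Under the GLM (1) and Assumptions 1–2, Assumption 3 holds with the envelope (3).*

*Proof.* The mean and variance conditions hold with equality. For the envelope, let $\beta=\sqrt{L_\mu\bar g_t}+R_s\bar g_t$ and $y=\pm1/\beta$, so that $R_sg_t|y|\le1$. By Taylor's formula and Lemma 6(a) for the original link,

$$
\log\mathbb E[e^{y\xi_t}\mid\mathcal F_t]=\frac{m(z_t+g_ty)-m(z_t)-g_ty\,\mu(z_t)}{g_t}\le g_ty^2L_\mu\int_0^1(1-x)e^x\,dx\le1 .
$$

Hence $\mathbb E[e^{|\xi_t|/\beta}\mid\mathcal F_t]\le2e$. The function $xe^{-x/\beta}$ decreases on $[\beta,\infty)$, so

$$
|\xi_t|\mathbf 1\{|\xi_t|>B_t\}\le B_te^{-B_t/\beta}e^{|\xi_t|/\beta}.
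$$

The conditional mean of the right side is at most $2e\cdot B_te^{-\iota-2}\le B_te^{-\iota}$. ∎

**Proof of Proposition 1.** The interval in (2) lies in $[-S,S]$, and $u=v$ is allowed. This gives $1\le\Gamma(z)\le L_\mu\kappa$. For concave $\mu$, the slope is nonincreasing, so $\Gamma(z)=1$. For $\mu(z)=e^z$, the maximum is attained at the two endpoints, and $\kappa=e^S$.

For the logistic link, $\log\dot\mu$ is $1$-Lipschitz, and it decreases on $[0,\infty)$. The part of $[(z-S)/2,z]$ to the left of zero has length $(S-|z|)/2$, which gives the upper bound. For the lower bound, take $v=(z-S)/2$ and $u=\min\{z,0\}$, and use $\frac14e^{-|x|}\le\dot\mu(x)\le e^{-|x|}$. The same inequalities give $\kappa\dot\mu(z)\asymp e^{S-|z|}$. ∎

## E Comparison with Prior Art

**Generalized Linear Rewards.** Kim et al. (2026, Proposition 1) give a two-arm logistic instance on which HCW-GLB-OMD has expected regret $\Omega(\kappa C)$ at $T\asymp\kappa C$. For fixed $d$, Theorem 2 bounds the regret of ARW-GLB on that instance by $\sqrt\kappa\,C$, up to factors polylogarithmic in $T$ and $\kappa$. The two algorithms are therefore provably separated.

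Treating highly uncertain rounds separately goes back at least to Faury et al. (2022), whose additive term is linear in $\kappa$. Yu et al. (2025) allow heavy tails and links that are not self-concordant, so their assumptions are not comparable with ours. Their leading term contains $\kappa$.

**Linear Rewards.** For $\mu(z)=z$, we have $R_s=0$ and $\Gamma_\star=1$. Theorem 2 then gives

$$
\widetilde O\Big(d\sqrt{\textstyle\sum_t\sigma_t^2}+d(C+S+B_{\max})\Big)
$$

with unobserved variances $\sigma_t^2$. Zhao et al. (2023) obtain this leading term without corruption. Yu et al. (2025) and Tani and Futami (2026) obtain it with corruption and heavier tails, but in terms of per-round moment bounds supplied to the learner.
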